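# The Gain and the Price of Adaptive Timing in Detecting Nonequilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer who times each snapshot from the previous ones can follow a Markov network into states that a preset schedule almost never sees. We determine how much this helps in rejecting hidden equilibrium from passive snapshots with a minimum gap, at fixed error probability. For every $d\ge5$ there are fully observed normal $d$-state networks on which $N$ adaptive snapshots replace $N^{d-3-o(1)}$ preset ones. Conversely, $O_d(N^{d+5})$ preset snapshots suffice on every such network. The gain has a price, because a hidden equilibrium can pass off dissipation as relaxation after the fluctuation that the observer selected. In an explicit family, excluding equilibrium on the observed states takes a number of snapshots polynomial in $d$, while excluding hidden equilibrium takes a number exponential in $d$.

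---

A molecular machine may be driven only in a conformation that it seldom adopts. A camera with a limited supply of frames will then spend nearly all of them on the resting state. A better strategy is to look rarely while the machine rests and more often as it approaches the active conformation. How many snapshots can this save? And is a current seen in this way still evidence of driving, when the observer chose the moment to look? We show that the saving can be exponential in the number of states. We also show that the act of choosing can conceal a thermodynamic resource, which a sound test must pay for.

Aznagulov [1] proved that a fixed normal network requires of order $e^{2\gamma_{\rm irr}\tau_0}$ snapshots when the minimum gap $\tau_0$ is large, with $\gamma_{\rm irr}$ the slowest damping of a rotating mode. His lower bound allows adaptive timing and uses only a fully visible equilibrium model. His upper bound uses preset clocks and excludes all hidden ones. Adaptivity and hidden states therefore affect only the network-dependent constants of that law. We find that each can change the cost by a factor exponential in the size of a normal network whose $\gamma_{\rm irr}$ stays bounded. For adaptivity we obtain the largest possible power up to an additive constant. For hidden states we obtain, in our family, a cost set by the rarity of the driven states and the entropy produced per visit.

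Bounds on dissipation over hidden models [2–4] and sequential tests for Markov data [5,6] take the sampling as given. Choosing experiments from earlier outcomes goes back to Chernoff [7]. The nearest analogue of our gain is the adaptivity gap of Azarmehr *et al.* [8], which is also a power growing with the number of states. Their observer can rewind the chain, whereas ours can only wait. Our information term is in the spirit of second laws with feedback and stopping [9,10]. The construction borrows Bouchaud's trap dynamics [11]. The proofs use the forward and backward martingales of Lyons and Zheng [12] and the change of measure of Donsker and Varadhan [13].

*Three costs.—* We keep the observation model of Ref. [1]. The generator $Q$ is irreducible and irreversible, with $d$ fully observed states and stationary law $\pi$. Write $Q^\dagger=D_\pi^{-1}Q^\top D_\pi$ and $S=(Q+Q^\dagger)/2$, and call $Q$ normal if it commutes with $Q^\dagger$. The process starts in stationarity, gaps are at least $\tau_0$, and both error probabilities must be at most $\alpha\le1/4$.

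A hidden equilibrium is a finite stationary reversible chain observed through deterministic labels. Reducible chains are allowed, so the class is closed under mixtures. We compare three optimal expected numbers of observed transitions under $Q$:

- $N_*$, the cost in Ref. [1]: timing is adaptive, and every hidden equilibrium must be excluded.
- $N_{\rm M}$: timing is adaptive, but only reversible chains on the $d$ observed states must be excluded.
- $N_{\rm P}$: every hidden equilibrium must be excluded, with preset and possibly random gaps. Stopping may still depend on the record.

Clearly $N_{\rm M}\le N_*\le N_{\rm P}$. Each is at least $1/2$, since one snapshot has the same law under $Q$ and $S$.

We use the following truncation throughout. A test of mean length $\bar N$, cut after $N=\lceil4\bar N\rceil$ transitions, has power at least $1/2$ and size at most $1/4$. Its records under $Q$ and under any null model thus differ by at least $1/2$ in the $\ell^1$ norm $\|\cdot\|$. For a nearly optimal test, $N+1$ is at most nine times the corresponding cost.

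*Exponential separations.—* Take integers $k\ge2$ and $n\ge4$, put $\Delta=k\log n$, and choose $1\le T\le\Delta$. Start from the reversible chain on the cycle $0,1,\dots,k-1,B$ with rates $c_{xy}/w_x$, where

$$
w_j=16k^2n^{k-j},\qquad w_B=bT,\qquad b=e^{2\Delta/T}. \tag{1}
$$

All conductances $c_{xy}$ on the cycle equal $1$, except $c_{B0}=b$. We call $0,\dots,k-1$ the ladder, $0$ the hub, and $k-1$ the top. Split $B$ into three states that are entered with equal probability and left at the rates of $B$. On them run the ring $G$ of Ref. [1], with clockwise rate $2$ and counterclockwise rate $1$. This defines $Q$, with $d=k+3$.

The operator $Q-Q^\dagger$ acts only on the zero-sum functions supported on the ring, where $S$ is scalar. Hence $Q$ is normal, with $\gamma_{\rm irr}=9/2+(1+1/b)/T$. For large $T$ the ring has surprisal about $\Delta$, and a visit lasts about $T$. During a visit, entropy is produced at rate $\sigma=\log2$.

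Fix $\tau_0\le1$; any other gap reduces to this case by slowing all rates. Let $p_\pm$ be the clockwise and counterclockwise entries of $e^{\tau_0G}$. They satisfy $p_+-p_-=(2/\sqrt3)e^{-9\tau_0/2}\sin(\sqrt3\tau_0/2)>0$. The dissipation visible per snapshot and per unit time are

$$
I=(p_+-p_-)\log(p_+/p_-),\qquad \sigma_0=I/\tau_0, \tag{2}
$$

and $\sigma_0\to\sigma$ as $\tau_0\to0$.

There are constants $c,C>0$, depending only on $\tau_0$ and $\alpha$, such that for $C\le T\le\Delta$ and $\epsilon=C(T^{-1/2}+k^{-1})$,

$$
N_{\rm M}\le Ck^5n, \tag{3}
$$

$$
k^{-C}e^{(1-C/T)\Delta/(\sigma T)}\le N_*\le k^Cn\,e^{(1+\epsilon)\Delta/(\sigma_0T)}, \tag{4}
$$

$$
cT^{-1}e^{(1-2/T)\Delta}\le N_{\rm P}\le k^Ce^{(1+\epsilon)\Delta}. \tag{5}
$$

The choice $T=\Delta$ exhibits the gain: $N_*\le k^Cn$, while $N_{\rm P}\ge cn^k/(k\log n)$. With $n=4$, one cost is polynomial in $d$ and the other exponential. With $d$ fixed and $n\to\infty$, we get $N_{\rm P}\ge N_*^{\,d-3-o(1)}$.

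A large fixed $T$ exhibits the price. With $n=4$, $N_{\rm M}$ is polynomial in $d$, but $N_*$ is exponential. Letting $k\to\infty$, then $T\to\infty$, then $\tau_0\to0$, we obtain

$$
\log N_*\sim\Delta/(\sigma T). \tag{6}
$$

This is the cost of waiting for one visit that produces more entropy than its own surprisal.

Larger separations are essentially impossible. For every $\tau_0>0$ and every $Q$ on $d$ states,

$$
N_{\rm P}\le C_{d,\alpha}\,N_{\rm M}^{\,d+5}\quad\text{if $Q$ is normal}, \tag{7}
$$

$$
N_{\rm P}\le C_0\,(10dN_*)^{4d}\log(1/\alpha)\quad\text{in general}, \tag{8}
$$

with $C_0$ absolute. The optimal power for the adaptive gain on normal networks thus lies between $d-3$ and $d+5$.

*An equilibrium that runs on selection.—* The preset lower bound is immediate. Merging the ring turns $Q$ and $S$ into the same chain, so their records can be coupled to agree until a snapshot lands in the ring. For preset times this has probability at most $(N+1)bT/w_0$, which gives the left side of Eq. (5).

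To defeat an adaptive observer, unroll the ring into a path of sites $\ell=-L,\dots,L$, labeled modulo $3$, with

$$
v_\ell=bT\,2^\ell,\qquad L=\lfloor\log_2(w_0/2b^2T)\rfloor .
$$

Give site $\ell$ the weight $v_\ell$, rate $2$ to the right and rate $1$ to the left, except at the ends. Join it to the hub with conductance $v_\ell/T$. Join each of the sites $0,1,2$ to the top with conductance $1/3$, and leave the ladder unchanged. The resulting chain $R$ is a hidden equilibrium. What looks like circulation in $R$ is a descent in free energy.

Call the ring or the path the trap, and mark quantities of $R$ with a prime. In both models the trap has weight at most $w_0/b$. All states other than the hub together weigh at most $w_0(1/3+e^{-2})<w_0/2$. The mean time to reach the hub is at most $kw_0$ from any state. Indeed, from the ladder it is bounded by the effective resistance, at most $k$, times that total weight, and leaving the trap takes mean time at most $T\le w_0/b$. For $Q$ these statements use the merged reversible chain.

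Couple the two models from a common ladder state until they reach the hub. Use the same ladder moves and, in the trap, the same biased walk and the same clock of rate $1/T$ for the jump to the hub. The coupling fails only if one of two things precedes that jump. Either model may return to the top, which has probability at most $2/b$. Or the walk may reach $\pm L$.

Let $\kappa>0$ solve $2e^\kappa+e^{-\kappa}-3=1/T$, so that $\kappa=1/T-O(T^{-2})$. The martingale $e^{\kappa\ell_t-t/T}$ bounds the probability of reaching $L$ by $e^{-\kappa(L-2)}$. Reaching $-L$ has probability at most $2^{-L}$. Failure therefore has probability at most

$$
\eta=2/b+Ce^{-\kappa L}\le Ce^{-(1-C/T)\Delta/(\sigma T)}, \tag{9}
$$

where we used $1/\sigma<2$.

We need a bound that holds for arbitrarily long gaps. Help the observer as follows: whenever a snapshot lands in the trap, reveal the label path until the trap is left, together with the exit state. Every query now starts from a known ladder state $x$ and has some delay $t$. The helped observer can simulate the original one without additional queries.

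Let $p_t(x)$ be the probability that the outcome is the hub, and let $O_t(x)$ be the law of the other outcomes. Let $U_t(x)$ be the part of $O_t(x)$ from paths that have avoided the hub up to time $t$. Decomposing at the last visit to the hub gives

$$
O_t(x)=U_t(x)+\int_0^tp_{t-s}(x)E_s\,ds,\qquad E_s=\sum_{y\ne0}Q_{0y}U_s(y),
$$

and likewise for $R$. The integral $\int\|E_s\|ds$ is the weight outside the hub divided by $w_0$, so it is at most $1/2$. Since $|p-p'|\le\|O-O'\|$, we can absorb one term and obtain

$$
\sup_{x,t}\|O-O'\|\le2\sup_{x,t}\|U-U'\|+2\int_0^\infty\|E_s-E_s'\|\,ds, \tag{10}
$$

where $x$ ranges over the ladder.

The coupling gives $\|U-U'\|\le2\eta$. It also gives

$$
\int_0^\infty\|U_s(x)-U'_s(x)\|\,ds\le Ck\eta w_0. \tag{11}
$$

To see this, bound the left side by the two hitting times of the hub, averaged on the event of failure. Given entry into the trap, failure is independent of the time before entry. The coupled time in the trap has mean at most $T\le\eta w_0$. The time after a failure has conditional mean at most $kw_0$.

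Excursions from the hub contribute to $E_s$ in three ways.

1. Those that begin at state $1$ contribute $U_s(1)/w_0$.
2. Those that begin in the trap and have not yet left it have integrated mass at most $1/b$.
3. Those that cross the trap to the top contribute $w_0^{-1}\int U_{s-r}(k-1)\,\lambda(dr)$, where $\lambda/w_0$ is the rate of crossings of duration $r$.

By detailed balance, $\lambda$ is the law of the duration of a trap visit entered from the top, restricted to visits that end at the hub. Thus $\|\lambda\|\le1$ and $\|\lambda-\lambda'\|\le2\eta$. Equation (11) and $\int\|U_s\|ds\le kw_0$ now bound the right side of Eq. (10) by $Ck\eta$.

The limit $t\to\infty$ covers the first, stationary snapshot. Coupling the queries one at a time shows that the records differ by at most $Ck\eta(N+1)$. With Eq. (9), this is the left side of Eq. (4).

*Following the system.—* An *attempt* to catch the ring has two stages. First take up to $n$ snapshots with gap $t_*=\tau_0\lceil2kw_0/\tau_0\rceil$, stopping if state $1$ is seen. Then, after seeing a ladder state $j\ge1$, use the gap

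$$
t_j=\tau_0n^{k-1-j}.
$$

Stop at the hub, at the ring, or after $Ck^4n$ snapshots. Under $Q$, whatever the past, each ring state ends the attempt with probability at least $c/k$.

For the first stage, work with the merged chain. Reversibility gives $P_s(0,0)\ge\pi_0\ge2/3$, and hence $P_s(0,1)=P_s(1,0)/n\ge c/n$ for $s\ge w_1$. From any state, the hub is reached by time $3kw_0/2$ with probability at least $1/3$. Each look therefore finds state $1$ with probability at least $c/n$.

In the second stage the jump chain is a simple random walk started at $1$. It reaches the ring before the hub with probability $1/k$, and its mean duration is $k-1$. So it does so within $2k^2$ steps with probability at least $1/(2k)$. Condition on such a path.

After a jump from $j$ to another ladder state, the next holding time is shorter than $t_j$ with probability at most $2nt_j/w_j\le1/(8k^2)$. With probability at least $3/4$, the observer thus sees every ladder state along the path. Each sojourn costs on average at most $1+w_j/2t_j\le Ck^2n$ snapshots, so the budget also suffices with probability at least $3/4$. Finally, the ring is entered uniformly and survives one gap with probability at least $e^{-2/T}$. This proves the claim.

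All gaps are multiples of $\tau_0$, and an attempt lasts at most $Ck^7ne^\Delta$.

For Eq. (3), make $Ck$ attempts and follow each success by one snapshot at gap $\tau_0$. Under any Markov chain on the observed states, these departures from a given ring state are independent and identically distributed. If the chain is reversible, the products of clockwise and counterclockwise transition probabilities agree. At least one ring state then has no clockwise bias. Under $Q$, all three have bias $e^{-\tau_0(1+1/b)/T}(p_+-p_-)\ge c$. By Hoeffding's inequality, a constant number of departures from each state separates the two cases.

*A guarantee at chosen times.—* The guarantee of Ref. [1] concerns preset clocks, and the model $R$ shows why an adaptive version needs an extra term. Let $\vartheta$ be a stopping time with at most $D$ possible values, fixed in advance. Let $Y_i$ be the label at time $\vartheta+i\tau_0$. For an antisymmetric score with $|g|\le\beta$, put

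$$
Z=\sum_{i=1}^m\bigl(g_i+1-e^{-g_i}\bigr),\qquad g_i=g(Y_{i-1},Y_i).
$$

For every hidden equilibrium and every $0<q<1$,

$$
\Pr\Bigl\{Z>\log(D/q)+e^\beta\bigl(1+\sqrt{m\log(1/q)}\bigr)\Bigr\}\le2q. \tag{12}
$$

The apparent dissipation can exceed its fluctuations only by the information $\log D$ contained in the choice of time.

For the proof, let $X_i$ be the hidden states and put $u(x)=\mathbb E[e^{-g_1}\mid X_0=x]\le e^\beta$. At a deterministic starting time, reversibility and antisymmetry give $\mathbb E[e^{g_i}\mid X_i,X_{i+1},\dots]=u(X_i)$. The product

$$
\Lambda=\prod_{i=1}^m\frac{e^{g_i}}{u(X_i)}
$$

then has mean one. Summing over the possible values of $\vartheta$ gives $\mathbb E\Lambda\le D$. Hence $\log\Lambda\le\log(D/q)$ except with probability $q$.

Read forward from the stopping time, $W=\sum_{i=1}^m[u(X_{i-1})-e^{-g_i}]$ is a martingale. Each increment lies in a predictable interval of length $e^\beta$. Azuma's inequality gives $W\le e^\beta\sqrt{m\log(1/q)}$ except with probability $q$. Since $1-u\le-\log u$,

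$$
Z\le\log\Lambda+W+u(X_m)-u(X_0),
$$

and Eq. (12) follows.

*Attaining the cost.—* Make $J$ attempts, and follow each success by a burst of $m$ snapshots at gap $\tau_0$. Use $g=\pm\log(p_+/p_-)$ on clockwise and counterclockwise ring pairs, and $g=0$ otherwise. Reject if any burst crosses the threshold in Eq. (12), with $q=\alpha/2J$ and with $D$ the number of multiples of $\tau_0$ in the longest possible experiment. The size is at most $\alpha$.

Under $Q$, the system stays in the ring throughout a burst with probability $e^{-m\tau_0(1+1/b)/T}$. On that event the terms of $Z$ are independent and bounded, with mean $I$. Thus $Z\ge mI-C\sqrt m$ with conditional probability at least $1/2$. Choose

$$
J=\bigl\lceil Ck\,e^{m\tau_0(1+1/b)/T}\bigr\rceil .
$$

Then at least one such burst occurs with probability at least $1-\alpha$.

We have $D\le CJ(k^7ne^\Delta+m)$ and $\log J\le2m/T+C\log k$. Also $\sqrt{m\log k}\le m/\sqrt T+\sqrt T\log k$. The threshold is therefore crossed as soon as

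$$
mI>\Delta+\log n+C\bigl(m/\sqrt T+\sqrt T\log k\bigr).
$$

For large $T$ this holds with some $m\le(1+\epsilon)\Delta/I+C\sqrt T\log k$. Because $\Delta/(bT)\le1$, it follows that $\log J\le(1+\epsilon)\Delta/(\sigma_0T)+C\log k$. The total count $J(Ck^4n+m)$ gives the right side of Eq. (4). A preset observer can record all $D$ grid points and run the same test, which gives the right side of Eq. (5).

The two sides of Eq. (4) also show that the coefficient of $\log D$ in Eq. (12) is optimal. A smaller coefficient would reduce the upper exponent by the same factor, contradicting the lower bound in the limit (6).

*The largest possible gain.—* Now let $Q$ be any network, and let $Y_0,\dots,Y_N$ be any adaptively timed record. Adaptivity can overweight rare states only polynomially:

$$
\sum_{i=0}^N\mathbb E_Q\frac1{\pi(Y_i)}\le\mathcal A:=[1+d(N+1)]^d. \tag{13}
$$

Order the states so that $\pi_1\ge\dots\ge\pi_d$, and let $H_j=\{j,\dots,d\}$. Write $\pi_j\rho_j$ for the probability that some snapshot lies in $H_j$. Stationarity gives $P_t(y,H_j)\le d\pi_j/\pi_y$ for every $t$. Decomposing at the first entry into $H_j$ yields

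$$
\rho_j\le d\Bigl[1+(N+1)\sum_{y<j}\rho_y\Bigr].
$$

By induction $1+(N+1)\sum_y\rho_y\le\mathcal A$, which implies Eq. (13).

Suppose $Q$ is normal. Using $\ell^1$ norms of rows, define

$$
e_y=\sup_{t\ge\tau_0}\|(e^{tQ}-e^{tS})_{y\cdot}\|,\qquad
a_y=\sup_{t\ge\tau_0}\|(e^{tQ}-e^{tQ^\dagger})_{y\cdot}\|.
$$

Let $V_y$ be the expected number of snapshots at $y$ in a truncated, nearly optimal test for $N_{\rm M}$. That test distinguishes $Q$ from $S$, so $\sum_yV_ye_y\ge1/2$. Since $V_y\le\min(N+1,\mathcal A\pi_y)$, some $y$ satisfies

$$
e_y\ge\frac1{2d(N+1)},\qquad \pi_ye_y\ge\frac1{2d\mathcal A}. \tag{14}
$$

We claim that $e_y\le C_da_y^{1/3}$. Normality gives

$$
e^{sQ}-e^{sS}=(e^{sQ/2}-e^{sQ^\dagger/2})\,e^{sQ/2},
$$

so row $y$ has norm at most $a_y$ for $s\ge2\tau_0$. Each entry is a sum $f(s)=\sum_jc_je^{\lambda_js}$ of at most $2d$ terms, with $\operatorname{Re}\lambda_j\le0$ and $|f|\le1$ on $[0,\infty)$. It suffices to show that $|f|\le\xi\le1$ on $[2t,\infty)$ implies $|f(t)|\le C_d\xi^{1/3}$.

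For an integer $\ell\ge1$ put $z_j=e^{\lambda_jt/\ell}$ and

$$
\Phi_i(z)=\sum_j\frac{c_jz_j^i}{z-z_j}=\sum_{h\ge0}\frac{f((i+h)t/\ell)}{z^{h+1}}\qquad(|z|>1).
$$

The polynomial $\Phi_i(z)\prod_j(z-z_j)$ has coefficients at most $C_d$ for $i=0$, and at most $C_d\xi$ for $i=2\ell$. Choose $r\in[1/3,1/2]$ so that the circle $|z|=r$ stays at distance of order $1/d$ from every $z_j$. Then $f(t)$ is the sum of the residues of $z^\ell\Phi_0$ in $|z|<r$ and of $z^{-\ell}\Phi_{2\ell}$ in $r<|z|<2$. Contour integration gives $|f(t)|\le C_d(2^{-\ell}+3^\ell\xi)$. Taking $6^{-\ell}$ of order $\xi$ proves the claim.

Choose a gap $s\ge\tau_0$ at which the row asymmetry is $a\ge a_y/2$. Let $g(y,z)=-g(z,y)$ be the sign of the net flux from $y$ to $z$ at that gap, and let $g=0$ on pairs not involving $y$. Record a Poisson$(M)$ number of pairs with gap $s$, separated by pauses $2\Theta$, and put $\theta=a/4$.

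For a hidden equilibrium with semigroup $P_t$, define the kernel $K=P_s(1+\theta g)$ entrywise. The symmetric part of $P_\Theta KP_\Theta$ is $P_{s+2\Theta}$. The logarithmic-norm argument of Ref. [1] then gives

$$
\mathbb E\prod(1+\theta g)=\langle\mathbf 1,e^{M(P_\Theta KP_\Theta-1)}\mathbf 1\rangle\le1 .
$$

We may therefore reject when the product exceeds $1/\alpha$.

Under $Q$, long pauses make the pairs independent to any desired accuracy. Since $\mathbb Eg=\pi_ya$ and $\mathbb Eg^2\le2\pi_y$, the variable $\log(1+\theta g)$ has mean at least $\pi_ya^2/8$ and second moment $O(\pi_ya^2)$. By Chebyshev's inequality, $M=C_\alpha/(\pi_ya^2)$ suffices. Equation (14) and the claim bound this by $C_{d,\alpha}\mathcal A(N+1)^5$, which proves Eq. (7).

*Beyond normal generators.—* For general $Q$ we convert the adaptive test into a linear test on pairs. Constants in this section are absolute. Let $F(t)=D_\pi e^{tQ}$ be the pair law under $Q$. Let $F'(t)$ and $\pi'$ be the pair law and marginal of a hidden equilibrium, and put $\delta(t)=\|F(t)-F'(t)\|$. Then $\|\pi-\pi'\|\le\delta(t)$ and $\|F-F^\top\|\le2\delta(t)$.

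Let $f_y$ be the indicator of label $y$ in the hidden model, and write $p=e^{tQ}$. Reversibility gives

$$
\Bigl\|P_tf_y-\sum_zp_{zy}f_z\Bigr\|_2^2=F'_{yy}(2t)-2\sum_zp_{zy}F'_{zy}(t)+\sum_zp_{zy}^2\pi'_z .
$$

Removing the primes costs at most $\delta(2t)+3\delta(t)$. It leaves $\sum_zp_{zy}(F_{yz}-F_{zy})\le2\delta(t)$.

Put $\varphi_y=f_y/\pi_y$. Since $|F_{zy}-F_{yz}|\le\pi_z$, we also have $\sum_z|F_{zy}-F_{yz}|\,\|\varphi_z\|_1\le3\delta(t)$. Together these bounds give

$$
\Bigl\|P_t\varphi_y-\sum_zp_{yz}\varphi_z\Bigr\|_1\le\frac{C\sqrt{\delta(t)+\delta(2t)}}{\pi_y}. \tag{15}
$$

Condition on the observer's private randomness. For a history ending at $y$, compare the unnormalized density of the hidden state with $\varphi_y$ times the probability of that history under $Q$. They agree at the first snapshot. Because $P_t$ contracts $L^1$, each step increases their $L^1$ distance, summed over histories, by at most the $Q$-average of the right side of Eq. (15). At the end we use $|\|\varphi_y\|_1-1|\le\delta(\tau_0)/\pi_y$.

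Apply this to a truncated, nearly optimal test for $N_*$. With $t_i$ the gap after $Y_i$ and $t_N=\tau_0$,

$$
\frac12\le C\sum_{i=0}^N\mathbb E_Q\frac{\sqrt{\delta(t_i)+\delta(2t_i)}}{\pi(Y_i)} .
$$

By Eq. (13) and Jensen's inequality, there is a probability law $\nu$ on $[\tau_0,\infty)$ such that $\int\delta\,d\nu\ge c\mathcal A^{-2}$ for every hidden equilibrium. The law $\nu$ depends only on $Q$ and the test. As $\delta\le2$, we may take it to have bounded support.

Equilibrium pair laws form a convex set in $L^1(\nu)$. Separation by the Hahn–Banach theorem, followed by a shift and a rescaling, gives a score $g(t,y,z)$ with $|g|\le1$. Its mean is at most zero in every hidden equilibrium, and it has mean $\mu\ge c\mathcal A^{-2}$ under $Q$.

Record $M$ pairs with gaps drawn from $\nu$, separated by pauses $2\Theta$, where $\Theta$ exceeds every such gap. Although the hidden chain need not mix, for $0\le\theta\le1$ we have

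$$
\mathbb E\,e^{\theta\sum g}\le(1+3\theta^2)^M. \tag{16}
$$

It suffices to bound the norm of $P_\Theta KP_\Theta$ by $1+3\theta^2$, where now $K=\int P_te^{\theta g}d\nu$ entrywise. Take nonnegative unit vectors $\psi,\chi$, and put $v=P_\Theta\psi$ and $w=P_\Theta\chi$. For a stationary hidden pair $(X,X')$, write $\mathbb E[v(X)w(X')]=1-\zeta$. Then

$$
\mathbb E[v(X)-w(X')]^2\le2\zeta,\qquad 2\Theta\,\mathcal E(v)\le1-\|v\|_2^2\le2\zeta .
$$

Here $\mathcal E$ is the Dirichlet form, and we used the spectral theorem with $xe^{-x}\le1-e^{-x}$.

Multiply each hidden rate from $x$ to $x'$ by $v(x')/v(x)$, discarding components on which $v=0$. The result is another hidden equilibrium, with stationary density $v^2/\|v\|_2^2$, so it gives $g$ a nonpositive mean. Its relative entropy over a time $t$, with respect to the original dynamics started from the same law, is $t\mathcal E(v)/\|v\|_2^2$ [13]. Pinsker's inequality therefore gives $\mathbb E[v(X)^2g]\le\sqrt{2\zeta}$. By Cauchy–Schwarz and $e^{\theta g}\le1+\theta g+\theta^2$,

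$$
\langle v,Kw\rangle\le1-\zeta+2\theta\sqrt{2\zeta}+\theta^2\le1+3\theta^2,
$$

which proves Eq. (16).

Reject when $\sum g\ge M\mu/2$. The size is at most $e^{-M\mu^2/48}$. Under $Q$, long pauses and Hoeffding's inequality give the required power with $M=C\mu^{-2}\log(1/\alpha)$. Since $\mathcal A\le(10dN_*)^d$, Eq. (8) follows.

These costs count snapshots, and the tests are designed for a known, fully observed alternative. The adaptive experiments still last exponentially long, and the examples use widely separated rates. The two sides of Eq. (4) meet only in the limit (6). We have not determined the exact power between $d-3$ and $d+5$ for normal networks, or between $d-3$ and $4d$ in general. The law of Ref. [1] for a fixed network and a growing gap is unaffected.

Within that law, the choice of timing and the choice of null class can each matter exponentially. An adaptive observer can reach very rare driven states cheaply. A hidden equilibrium, however, can spend the information used to reach them as free energy, and in the networks studied here nonequilibrium is established only when a single visit dissipates about that much or more.
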